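\documentclass[a4paper,11pt]{article}
\usepackage[textwidth=151mm,hcentering,vmargin={24mm,32mm}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\RPLM}{\mathrm{RPL}(\odot)}
\newcommand{\LPH}{\mathit{L\Pi}\tfrac12}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\sg}{\operatorname{sg}}
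\newcommand{\st}{\operatorname{st}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\ini}{\operatorname{init}}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}
\newcommand{\pol}[1]{\langle #1\rangle}

\title{Degrees of proofs in the fuzzy logics of neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heiman, Kuusisto and Turunen characterised rational $\ReLU$ networks, and $\ReLU$-polynomials of degree at most $d$, by the fragments $\RPLM_{\le1}$ and $\RPLM_{\le d}$ of Rational Pavelka logic with product. They asked about the completeness properties of these fragments. We show that completeness stops exactly at neural networks. For $d\ge2$, some tautologies of $\RPLM_{\le d}$ in $n$ variables need proofs of degree $\Omega(nd)$, whatever finite set of sound axioms and rules is used. Every fragment is complete in Pavelka's sense, but there are formulae of length $O(n)$ that are provable in degree $2$ and need $2^{\Omega(n)}$ lines in every degree $o(n)$, even when each line may be an arbitrarily large network. In the other direction, any argument that splits cases on polynomials of degree $e$, and multiplies them to arbitrarily high degree, can be carried out in degree $O(en^3\log^2(2ne))$. In particular, this degree suffices for every instance of Hilbert's Nullstellensatz, whose usual certificates need exponential degree.
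\end{abstract}

\section{Introduction}

A $\ReLU$-polynomial is a term built from variables and rational constants by addition, multiplication and $\ReLU(x)=\max\{0,x\}$. Its degree is counted as for an ordinary polynomial expression, with $\ReLU$ ignored. The neurons of a rational neural network have degree at most $1$. Higher degrees appear when two activation values are multiplied, as in gating, or when a specification mentions Euclidean distance.

Heiman, Kuusisto and Turunen \cite{HKT} showed that, up to scaling, the $\ReLU$-polynomials of degree at most $d$ match a fragment $\RPLM_{\le d}$ of Rational Pavelka logic with product, and that neural networks match $\RPLM_{\le1}$. They left the completeness properties of these fragments open. The question matters for any use of the logics in verification. Can a true statement about terms of degree $d$ be proved by reasoning about such terms only? If not, what degree is needed?

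We study this question for all Hilbert-style systems at once. A \emph{calculus} is any set of sound axioms and rules of bounded length, where a truth constant counts as one symbol. The \emph{degree} of a proof is the least $D$ such that all its lines lie in $\RPLM_{\le D}$. Our upper bounds use one fixed calculus $\cH$, a variant of that of Hor\v{c}\'ik and Cintula \cite{HC}. We begin with what can be done inside a fragment.

\begin{restatable*}{theorem}{positive}\label{thm:positive}
Let $d\ge1$ and let $\Gamma\cup\{\varphi\}$ be a finite set of formulae of $\RPLM_{\le d}$. The truth degree of $\varphi$ over $\Gamma$ is the supremum of the rationals $r$ such that $\cH$ derives $\overline r\to\varphi$ from $\Gamma$ in degree at most $d$. If $d=1$ and $\Gamma\models\varphi$, then $\cH$ derives $\varphi$ itself from $\Gamma$ in degree at most $1$.
\end{restatable*}

The last statement fails from degree $2$ on. It cannot be repaired by changing the calculus or by moving to a larger fragment. The witnesses are explicit tautologies $\tau_{n,d}$ of $\RPLM_{\le d}$ with at most $n$ proposition symbols.

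\begin{restatable*}{theorem}{degreebound}\label{thm:degree}
For every calculus $\cC$ there is $c>0$ such that, for all $n$ and all $d\ge2$, every $\cC$-proof of $\tau_{n,d}$ has degree at least $cnd$. Hence no calculus proves all tautologies of $\RPLM_{\le2}$ inside a fixed fragment $\RPLM_{\le D}$.
\end{restatable*}

Even when a proof inside the fragment exists, it may have to be exponentially long.

\begin{restatable*}{theorem}{linebound}\label{thm:lines}
There are formulae $\theta_n$ of $\RPLM_{\le2}$, of length $O(n)$, with the following properties.
\begin{enumerate}
\item $\theta_n$ has an $\cH$-proof of degree $2$.
\item $\theta_n$ has an $\cH$-proof of degree $O(n)$ with $n^{O(1)}$ lines.
\item For every calculus $\cC$ there is $c>0$ such that, for large $n$, every $\cC$-proof of $\theta_n$ of degree below $cn$ has at least $2^{n/2}$ lines.
\end{enumerate}
\end{restatable*}

This bound is unconditional, and it charges nothing for the size of a line or of a truth constant. It therefore also applies when the lines are written as networks with shared subterms and arbitrary rational weights.

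Our last result shows that, for a large class of arguments, a polynomial in $n$ is the only loss in degree. Many proofs of real inequalities split into cases according to the signs of some polynomials, and then refute each case by multiplying and adding its inequalities. We call the degree of the polynomials used in the case split the \emph{width} of the argument; see Definition~\ref{def:width}. The products may have exponential or still higher degree. They can always be avoided.

\begin{restatable*}{theorem}{upperbound}\label{thm:upper}
If a consequence $\Gamma\models\varphi$ in $n$ proposition symbols has width at most $e$, then $\cH$ derives $\varphi$ from $\Gamma$ in degree $O(en^3\log^2(2ne))$.
\end{restatable*}

Conversely, the width is at most the degree needed in $\cH$, so it determines that degree up to the stated factor. The formula $\tau_{n,d}$ has width at most $d$, so a factor of order $n$ is necessary. We do not prove a polynomial bound on the width of all tautologies; that question remains open. Table~\ref{table:summary} collects the results.

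\begin{table}[ht]
\caption{A summary of the results. The lower bounds hold for every calculus.}\label{table:summary}
\begin{center}
\def\arraystretch{1.4}
\begin{tabular}{|l|l|}
\hline
$\RPLM_{\le1}$ (neural networks) & complete in degree $1$\\ \hline
$\RPLM_{\le d}$, truth degrees & complete in degree $d$\\ \hline
$\RPLM_{\le d}$ with $d\ge2$, tautologies & degree $\Omega(nd)$ is needed\\ \hline
Formulae provable in degree $2$ & $2^{\Omega(n)}$ lines are needed in degree $o(n)$\\ \hline
Consequences of width $e$ & degree $O(en^3\log^2(2ne))$ suffices\\ \hline
\end{tabular}
\end{center}
\end{table}

\textbf{Related work}

H\'ajek \cite{Hajek} proved Pavelka-style completeness for the full logic $\RPLM$. Exact completeness for {\L}ukasiewicz logic with product is obtained by adding a rule against zero divisors \cite{HC,Montagna}. These results do not control the degree. The case $d=1$ of Theorem~\ref{thm:positive} is essentially Gerla's completeness theorem for Rational {\L}ukasiewicz logic \cite{Gerla}. Zhang and B\"olcskei \cite{ZB} use completeness theorems of this kind to describe when two $\ReLU$ networks compute the same function.

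The closest predecessor of Theorem~\ref{thm:degree} is the work of Henriksen and Isbell \cite{HI,Isbell}. Using orders on monomials that no real point induces, they found identities of the real lattice-ordered ring that fail in some totally ordered rings, and Isbell showed that the real identities have no finite basis. That concerns axioms alone, and the zero-divisor rule removes the obstacle. Theorem~\ref{thm:degree} allows arbitrary rules and measures their cost. Qualitative obstacles of a similar kind are classical in measurement theory \cite{ScottSuppes}.

Our hard formulae are multiplicative relatives of Tseitin's formulae. Reducing monomials modulo binomials on an expander is a technique from lower bounds for the polynomial calculus \cite{BGIP}, which has neither inequalities nor case distinctions. To handle both, we evaluate the reduced polynomials at a real point chosen for the proof at hand. Exponential lower bounds are known for intuitionistic, modal and substructural systems \cite{Hrubes,Jalali,TJ}. They rest on feasible interpolation and monotone circuit bounds, which we do not use.

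Certificates that consist of one polynomial identity need exponential degree, both for the Nullstellensatz \cite{Kollar} and for the Positivstellensatz \cite{GV}. The proof of Theorem~\ref{thm:upper} combines three known tools: dissociated sets from additive combinatorics \cite{TaoVu}, the Steinitz lemma \cite{GS}, and Skoda's theorem on multiplier ideals. Ein and Lazarsfeld \cite{EL} used the last of these for an effective Nullstellensatz of the single-identity kind.

\section{Preliminaries}

Let $\Q[x]=\Q[x_1,\dots,x_n]$, and let $P_D$ be its subspace of polynomials of degree at most $D$. We write $x^\beta$ for the monomial with exponent vector $\beta$. Norms of polynomials are norms of their coefficient vectors. Logarithms have base $2$.

\subsection{Logics}

The \textbf{formulae of $\RPLM$} are given by
\[
\varphi::=\overline r\mid p\mid\varphi\to\varphi\mid\varphi\odot\varphi,
\]
where $r\in\Q\cap[0,1]$ and $p$ is a proposition symbol. A \textbf{valuation} $V$ maps the symbols into $[0,1]$. It is extended by $V(\overline r)=r$, $V(\varphi\odot\psi)=V(\varphi)V(\psi)$ and
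\[
V(\varphi\to\psi)=1-\ReLU(V(\varphi)-V(\psi)).
\]
We use the abbreviations $\neg\varphi:=\varphi\to\overline0$, $\varphi\oplus\psi:=\neg\varphi\to\psi$, $\varphi\ominus\psi:=\neg(\varphi\to\psi)$ and $\varphi\lor\psi:=(\varphi\to\psi)\to\psi$, together with the usual $\leftrightarrow$. The connective $\lor$ computes the maximum. Long disjunctions are nested to the left, so that their length is linear in that of the disjuncts.

The \textbf{degree} of a constant is $0$ and that of a symbol is $1$. The degree of $\varphi\to\psi$ is the maximum of the two degrees, and the degree of $\varphi\odot\psi$ is their sum. The fragment $\RPLM_{\le d}$ of \cite{HKT} consists of the formulae of degree at most $d$.

A valuation is a \textbf{model} of $\Gamma$ if it gives each member of $\Gamma$ the value $1$. The \textbf{truth degree} of $\varphi$ over $\Gamma$ is the infimum in $[0,1]$ of $V(\varphi)$ over the models $V$ of $\Gamma$. We write $\Gamma\models\varphi$ if it equals $1$. All sets of premises in this paper are finite.

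\subsection{Calculi}

A \textbf{rule} $\Gamma/\varphi$ is \textbf{sound} if $\Gamma\models\varphi$. An axiom is a rule without premises. The \textbf{length} of a rule is the number of occurrences of symbols, constants and connectives in it. A \textbf{calculus} is a set of sound rules of bounded length. A \textbf{derivation} from $\Gamma$ is a sequence of formulae, called \textbf{lines}, each of which is in $\Gamma$ or follows from earlier lines by a substitution instance of a rule. A line may be used any number of times. A \textbf{proof} is a derivation from the empty set.

The calculus $\cH$ contains the usual axioms of {\L}ukasiewicz logic \cite{Hajek}, modus ponens, the bookkeeping axioms $(\overline r\to\overline s)\leftrightarrow\overline{\min\{1,1-r+s\}}$, the axioms
\[
\begin{array}{ll}
\text{(P1)}\ \ p\odot q\leftrightarrow q\odot p, &
\text{(P2)}\ \ (p\odot q)\odot q'\leftrightarrow p\odot(q\odot q'),\\[2pt]
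\text{(P3)}\ \ p\odot\overline1\leftrightarrow p, &
\text{(P4)}\ \ p\odot q\to q,\\[2pt]
\multicolumn{2}{l}{\text{(P5)}\ \ p\odot(q\ominus q')\leftrightarrow(p\odot q)\ominus(p\odot q'),}
\end{array}
\]
and the rule
\[
\text{(Z)}\qquad \neg(p\odot q)\lor q'\ \big/\ (\neg p\lor\neg q)\lor q'.
\]
We write $\Gamma\vdash_D\varphi$ if $\cH$ has a derivation of $\varphi$ from $\Gamma$ whose lines have degree at most $D$.

\subsection{Quoted results}

We use four results from the literature.

\begin{fact}[Positivstellensatz with bounds \cite{LPR}]\label{fact:psatz}
For every $k$ there is $k'$ with the following property. Let at most $4k$ rational polynomials $f_i$ of degree at most $k$ in at most $k$ variables be given, with signs $s_i\in\{-1,0,1\}$ that they do not take simultaneously at any real point. Then there is an identity $\Pi_0+\dots+\Pi_J=0$ with $J\le k'$, in which each $\Pi_j$ has degree at most $k'$ and at most $k'$ factors, and
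\begin{itemize}
\item $\Pi_0$ is a product of polynomials $s_if_i$ with $s_i\ne0$;
\item every other $\Pi_j$ is either a positive rational times a square times such a product, or a multiple of some $f_i$ with $s_i=0$.
\end{itemize}
All polynomials here have rational coefficients.
\end{fact}

The bound on $J$ follows from the degree bound by Carath\'eodory's theorem.

\begin{fact}[Expanders \cite{Bollobas}]\label{fact:expander}
There is $h$ with $0<h\le1$ such that for every $m\ge5$ there is a $4$-regular graph on $m$ vertices in which at least $h|S|$ edges leave every set $S$ of at most $m/2$ vertices.
\end{fact}

\begin{fact}[Steinitz lemma \cite{GS}]\label{fact:steinitz}
A finite list of vectors of norm at most $1$ in an $m$-dimensional normed space, with sum $0$, can be reordered so that all partial sums have norm at most $m$.
\end{fact}

An element $a$ is \textbf{integral} over an ideal $\mathfrak b$ if $a^s+b_1a^{s-1}+\dots+b_s=0$ for some $s\ge1$ and $b_i\in\mathfrak b^i$.

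\begin{fact}[Skoda's theorem]\label{fact:skoda}
Let $\mathfrak b$ be a non-zero ideal of a polynomial ring in $\ell$ variables over a field that embeds in $\mathbb C$, and let $a$ be integral over $\mathfrak b$. The multiplier ideal $\mathfrak m=\mathcal J(\mathfrak b^{\ell-1})$ contains $a^{\ell-1}$, satisfies $a\mathfrak m\subseteq\mathfrak b\mathfrak m$, and is preserved by every algebra automorphism that preserves $\mathfrak b$.
\end{fact}

Skoda's theorem proper is the equality $\mathcal J(\mathfrak b^{\ell})=\mathfrak b\,\mathcal J(\mathfrak b^{\ell-1})$; see \cite[Theorem 9.6.21]{Lazarsfeld}. The invariance and the inclusions $a\mathcal J(\mathfrak b^{i})\subseteq\mathcal J(\mathfrak b^{i+1})$ for $i\ge0$ follow from the definition of multiplier ideals, since $a$ vanishes along every divisor at least to the order of $\mathfrak b$. The statement descends from $\mathbb C$ to subfields because multiplier ideals commute with extension of the ground field.

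\section{Truncated orders}

In this section, we describe the structures that a derivation of bounded degree cannot tell apart from a real point.

\subsection{Sign functions and orders}

\begin{definition}
A \textbf{sign function} on $P_D$ is a map $\sg\colon P_D\to\{-1,0,1\}$ such that $\sg(1)=1$, $\sg(-f)=-\sg(f)$, and $\sg(f+g)=\max\{\sg f,\sg g\}$ whenever $\sg f,\sg g\ge0$. We write $f\le g$ if $\sg(g-f)\ge0$, and $f<g$ if $\sg(g-f)=1$. We call $f$ \textbf{null} if $\sg f=0$. For $D\ge1$, a \textbf{$D$-order} is a sign function on $P_D$ such that $0\le x_i\le1$ for all $i$, and $\sg(fg)=\sg(f)\sg(g)$ whenever $f,g,fg\in P_D$.
\end{definition}

Modulo its null polynomials, a sign function makes $P_D$ a totally ordered vector space over $\Q$. Every point of $[0,1]^n$ induces a $D$-order.

A \textbf{branching} of a set of formulae declares some of their implication subformulae \textbf{active}. It assigns a polynomial $\pol\varphi$ of degree at most $\deg\varphi$ to each subformula $\varphi$, by $\pol{\overline r}=r$, $\pol{p_i}=x_i$, $\pol{\varphi\odot\psi}=\pol\varphi\pol\psi$ and
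\[
\pol{\varphi\to\psi}=\begin{cases}1-\pol\varphi+\pol\psi&\text{if $\varphi\to\psi$ is active,}\\1&\text{otherwise.}\end{cases}
\]
A sign function on $P_D$ recursively selects a branching of the formulae of degree at most $D$: the implication $\varphi\to\psi$ is active exactly when $\pol\varphi>\pol\psi$. We call $\varphi$ \textbf{true} under the sign function if $1-\pol\varphi$ is null for this branching.

\subsection{Sound rules}

A sound rule depends on only boundedly many instances of multiplicativity.

\begin{lemma}\label{lem:rules}
For every $k$ there is $K\ge\max\{k,2\}$ with the following property. For every sound rule of length at most $k$, with symbols $q_1,\dots,q_l$, there is a set $\mathcal G$ of at most $K$ non-zero polynomials in $\Q[y_1,\dots,y_l]$ such that the rule preserves truth under every sign function on the polynomials of degree at most $K$ that satisfies
\begin{enumerate}
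\item $0\le y_j\le1$ for all $j$, and
\item $\sg(g_1\cdots g_t)=\sg(g_1)\cdots\sg(g_t)$ whenever $t\le K$, $g_1,\dots,g_t\in\mathcal G$ and $\sum_i\deg g_i\le K$.
\end{enumerate}
\end{lemma}
\begin{proof}
The rule has at most $2^k$ branchings. The \emph{tests} of a branching are the polynomials $y_j$ and $1-y_j$, the polynomial $\pol\varphi-\pol\psi$ for each subformula $\varphi\to\psi$, and $1-\pol\varphi$ for each premise or conclusion $\varphi$. There are at most $4k$ tests, of degree at most $k$. For each branching, and each assignment of signs to its tests that no real point realises, fix an identity as in Fact~\ref{fact:psatz} without zero summands. Let $\mathcal G$ consist of all factors of these identities. Their number is bounded in terms of $k$. Let $K$ exceed this bound, $k$, $k'$ and $2$.

Suppose that a sign function as in the statement makes the premises true and the conclusion false. Consider the signs that it gives to the tests of its own branching. A real point with these signs would lie in $[0,1]^l$, select the same branching and violate the rule. So there is no such point, and we have fixed an identity for these signs. By condition 2, $\Pi_0>0$ and $\Pi_j\ge0$ for all $j$. Hence the sum is positive, a contradiction.
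\end{proof}

\subsection{Completeness inside a fragment}

\begin{restatable}{proposition}{ordercomplete}\label{prop:complete}
Let $D\ge1$, and let $\Gamma\cup\{\varphi\}$ consist of formulae of degree at most $D$ in $p_1,\dots,p_n$. Then $\Gamma\vdash_D\varphi$ if and only if every $D$-order that makes $\Gamma$ true makes $\varphi$ true.
\end{restatable}
\begin{proof}
(Sketch) We carry out the Lindenbaum construction inside $\RPLM_{\le D}$ and extend the partial product bilinearly. The details are in Appendix~\ref{app:complete}.
\end{proof}

By Lemma~\ref{lem:rules} and Proposition~\ref{prop:complete}, $\cH$ derives the conclusion of every sound rule from its premises, in some degree. We also obtain our first theorem.

\positive
\begin{proof}
Fix a $d$-order. All monomials in $P_d$ lie between $0$ and $1$. Thus $\st(f):=\inf\{r\in\Q\mid f\le r\}$ is a real number, and $\st$ is $\Q$-linear. If $r\le f\le r'$ and $s\le x_i\le s'$ for a monomial $f\in P_{d-1}$ and non-negative rationals $r,r',s,s'$, then $rs\le fx_i\le r's'$. It follows that $\st(f)=f(a)$ for all $f\in P_d$, where $a_i=\st(x_i)$. Let $V$ be the valuation with $V(p_i)=a_i$. By induction, $V(\psi)=\st\pol\psi$ for all $\psi$ of degree at most $d$.

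If the order makes $\Gamma$ true, then $V$ is a model of $\Gamma$. If moreover $r$ is below the truth degree, then $\st\pol\varphi>r$, so $\overline r\to\varphi$ is true in the order. Proposition~\ref{prop:complete} gives $\Gamma\vdash_d\overline r\to\varphi$. By soundness, this is impossible for $r$ above the truth degree.

If $d=1$, the truth of $\Gamma$ and $\varphi$ in an order depends on the signs of finitely many affine polynomials. By Motzkin's transposition theorem, some point of $[0,1]^n$ has the same signs. So $\Gamma\models\varphi$ implies $\Gamma\vdash_1\varphi$.
\end{proof}

\section{Bounds on proofs}

We prove the lower bounds in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}.

\subsection{Lower bounds}\label{sec:lower}

Throughout this subsection, $n=4m$ with $m\ge5$, $d\ge2$ and $r=\lfloor d/2\rfloor$. Take a graph on $\{1,\dots,m\}$ as in Fact~\ref{fact:expander}. Orient it along an Euler tour, so that each vertex has two incoming and two outgoing edges. For each of the $2m$ edges $ij$, take two symbols $p_{ij}$ and $q_{ij}$. Let $\zeta_{ij}$ be the $\odot$-product of $p_{ij}$ and $r-1$ copies of $q_{ij}$. Let $\In_i$ and $\Out_i$ be the products of the formulae $\zeta$ over the edges that enter and leave $i$, respectively. We define
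\[
\tau_{n,d}:=\bigvee_{i=1}^m(\In_i\to\Out_i).
\]
This formula has degree $2r\le d$. It is a tautology because the product of all the $\In_i$ equals the product of all the $\Out_i$.

\begin{lemma}\label{lem:short}
The formula $\tau_{n,d}$ has an $\cH$-proof of degree $O(nd)$ with $n^{O(1)}$ lines.
\end{lemma}
\begin{proof}
The two sides of $\In_1\odot\dots\odot\In_m\to\Out_1\odot\dots\odot\Out_m$ are products of the same $2m$ formulae $\zeta_{ij}$. So this implication follows by polynomially many steps of commutativity, associativity, congruence and transitivity. Add the disjunct $\overline0$, and apply $m-1$ times the sound rule
\[
(p\odot p'\to q\odot q')\lor q''\ \big/\ (p\to q)\lor((p'\to q')\lor q'').
\]
Removing $\overline0$ and rearranging the disjuncts gives $\tau_{n,d}$. We have used finitely many sound rules, and each has a fixed derivation in $\cH$. Inserting these derivations multiplies the degree and the number of lines by constants.
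\end{proof}

The next lemma is the core of both lower bounds. The formula $\overline\delta\oplus\tau_{n,d}$ says that $\tau_{n,d}$ has value at least $1-\delta$. The lemma states that, in low degree, each line buys only polynomially many digits of precision.

\begin{restatable}{lemma}{precision}\label{lem:precision}
For every $k$ there are $c,C>0$ with the following property. Let $0<\delta<1$ be rational. If $\overline\delta\oplus\tau_{n,d}$ has a proof of degree below $cnd$ with $s$ lines, by sound rules of length at most $k$, then
\[
\log(1/\delta)\le C(nd)^2(s+nd).
\]
\end{restatable}
\begin{proof}
(Sketch) For $\lambda$ slightly above $1$, the equations $\In_i=\lambda\cdot\Out_i$ have no positive solution. By expansion, they nevertheless give consistent normal forms to all polynomials of low degree. We evaluate these normal forms at a real solution of the equations with $\lambda=1$. The evaluation is linear and almost multiplicative. If the proof is short, the solution can be chosen far from the zeros of all polynomials that matter to the proof. Then every line is true by Lemma~\ref{lem:rules}, while $\overline\delta\oplus\tau_{n,d}$ is false. The details are in Appendix~\ref{app:precision}.
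\end{proof}

\degreebound
\begin{proof}
Add the sound rules $q/\overline\delta\oplus q$ to $\cC$. A proof of $\tau_{n,d}$ with $s$ lines then gives, for every $\delta$, a proof of $\overline\delta\oplus\tau_{n,d}$ with $s+1$ lines and the same degree. If that degree is below $cnd$, this contradicts Lemma~\ref{lem:precision} for small $\delta$.
\end{proof}

By Lemma~\ref{lem:short}, the bound is sharp for these formulae, up to the constant.

\linebound
\begin{proof}
Take new symbols $o_0,\dots,o_n$. Put $\gamma_0:=o_0\to\overline{1/2}$ and $\gamma_{j+1}:=o_{j+1}\to o_j\odot o_j$, and define
\[
\theta_n:=(o_n\oplus\tau_{n,2})\lor\gamma_0\lor\dots\lor\gamma_n.
\]

Suppose that a $2$-order makes $\theta_n$ false. Then it makes every disjunct false. Let $V$ be the valuation obtained from the order as in the proof of Theorem~\ref{thm:positive}. We have $V(o_0)\ge1/2$ and $V(o_{j+1})\ge V(o_j)^2$, so $V(o_n)>0$. We also have $V(o_n)+V(\tau_{n,2})\le1$. This is impossible because $\tau_{n,2}$ is a tautology. Claim 1 follows by Proposition~\ref{prop:complete}. Claim 2 follows from Lemma~\ref{lem:short} by weakening.

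For claim 3, take a proof of $\theta_n$ with $s$ lines. Substitute for $o_j$ the constant with value $b_j=\frac89(\frac34)^{2^j}$. Since $b_0=\frac23$ and $b_{j+1}=\frac98b_j^2$, each $\gamma_j$ becomes a closed formula $\gamma_j'$ of value below $1$. The rules $q\lor\gamma_j'/q$ are therefore sound, and they have bounded length. With them we obtain a proof of $\overline{b_n}\oplus\tau_{n,2}$ with $s+n+1$ lines and no larger degree. As $\log(1/b_n)\ge0.4\cdot2^n$, Lemma~\ref{lem:precision} gives $s=\Omega(2^n/n^2)$.
\end{proof}

\begin{remark}
Both lower bounds also hold for the fragments $\LPH(\to_P^-)_{\le D}$ of \cite{HKT}, in which the product implication may be applied to closed formulae. In each line, replace every maximal closed subformula by the constant for its value. In each rule used, first replace every symbol that is instantiated by a closed formula with the constant for its value, and then make the same replacement. This turns a proof by sound $\LPH$-rules of length at most $k$ into a proof by sound $\RPLM$-rules of length at most $k$, with the same degree and number of lines.
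\end{remark}

\subsection{An upper bound}\label{sec:upper}

An $e$-order can be read as one case in a complete case distinction on the signs of the polynomials of degree at most $e$.

\begin{definition}\label{def:width}
A \textbf{product identity} against an $e$-order is an identity $\Pi_0+\dots+\Pi_J=0$ in $\Q[x]$, where each $\Pi_j$ is a product of polynomials $g\in P_e$ with $g\ge0$, and all factors of $\Pi_0$ are positive. The products may have any number of factors. A consequence $\Gamma\models\varphi$ has \textbf{width at most $e$} if its formulae have degree at most $e$, and there is a product identity against every $e$-order that makes $\Gamma$ true and $\varphi$ false.
\end{definition}

If the formulae have degree at most $D$ and $\Gamma\vdash_D\varphi$, then the width is at most $D$, since there is no $D$-order to refute.

\begin{example}
The tautology $\tau_{n,d}$ has width at most $d$. A $d$-order that makes it false has $g_i:=\pol{\In_i}-\pol{\Out_i}>0$ for all $i$. Expanding $\prod_i(g_i+\pol{\Out_i})-\prod_i\pol{\Out_i}=0$ gives a product identity with $\Pi_0=\prod_ig_i$.
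\end{example}

\upperbound
\begin{proof}
(Sketch) We show that no product identity holds against the restriction to $P_e$ of an order of the stated degree. First, a dimension count shows that few orders of magnitude generate all those in $P_{(n+3)e}$. The Steinitz lemma then lets us describe them by numerical exponents and leading coefficients. In these terms, a product identity says that a certain element $a$ is integral over an ideal $\mathfrak b$ whose generators are all much smaller than $a$. Skoda's theorem replaces the identity by an inclusion $a\mathfrak m\subseteq\mathfrak b\mathfrak m$ between polynomials of degree $(n+3)e$. A largest element of $\mathfrak m$ contradicts this inclusion. The details are in Appendix~\ref{app:upper}.
\end{proof}

Any $f\in P_e$ has a positive rational multiple of the form $f^+-f^-$, where $f^+$ and $f^-$ have non-negative coefficients with sum at most $1$. Writing both as $\oplus$-sums and joining them by $\leftrightarrow$ gives a formula $[f=0]$ of degree at most $e$. It is true in an $e$-order exactly when $f$ is null.

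\begin{corollary}
Let $f_1,\dots,f_l,g\in P_e$, and suppose that $g$ vanishes at all common complex zeros of the $f_i$. Then $\cH$ derives $[g=0]$ from $[f_1=0],\dots,[f_l=0]$ in degree $O(en^3\log^2(2ne))$.
\end{corollary}
\begin{proof}
By the Nullstellensatz, $g^{2s}+\sum_ih_if_i=0$ for some $s$ and some $h_i\in\Q[x]$. Expand the $h_i$ into monomials. Each resulting term is a product of a positive rational, some variables, and $f_i$ or $-f_i$. This is a product identity against every $e$-order in which the $f_i$ are null and $g$ is not.
\end{proof}

By contrast, the least power of $g$ in the ideal of the $f_i$ can have exponent $e^n$. This happens for $g=x_n$ and the polynomials $x_1^e,\ x_2^e-x_1,\ \dots,\ x_n^e-x_{n-1}$.

\section{Conclusion}

Every fragment $\RPLM_{\le d}$ is complete for truth degrees, but among the fragments with proposition symbols, only that of neural networks can prove all of its own tautologies. Once activation values are multiplied, every calculus needs a degree that grows with the number of inputs. Keeping the degree low can also cost exponentially many lines on formulae that remain provable. On the other hand, long products of low-degree inequalities never force more than polynomial degree.

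Three questions remain open. The first is whether every tautology of degree $d$ in $n$ symbols has width polynomial in $n$ and $d$. By Theorem~\ref{thm:upper}, this is equivalent to a polynomial degree bound for $\cH$. The second is the true factor between width and degree, which lies between $n$ and roughly $n^3$. The third is whether a superpolynomial lower bound on the number of lines holds for $\cH$ when the degree is unrestricted.

\appendix

\section{Proof of Proposition~\ref{prop:complete}}\label{app:complete}

\ordercomplete*
\begin{proof}
Let $F_D$ be the set of formulae of degree at most $D$ in $p_1,\dots,p_n$. Other symbols in a derivation can be replaced by $\overline0$, so we work inside $F_D$. Substituting members of $F_D$ into a derivation of {\L}ukasiewicz logic gives a derivation in $F_D$. Hence we may freely use the sound rules of {\L}ukasiewicz logic, which are all derivable in it \cite{Hajek}.

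\emph{Soundness.} In a $D$-order, $0\le\pol\psi\le1$ for all $\psi\in F_D$. For products, this follows from $1-fg=(1-f)+f(1-g)$. Modulo null polynomials, $\to$ is the {\L}ukasiewicz implication on the unit interval of a totally ordered group. So the {\L}ukasiewicz and bookkeeping axioms are true, and modus ponens preserves truth. The axioms (P1)--(P3) hold as identities of polynomials. The instances of (P4), (P5) and (Z) in $F_D$ follow from the multiplicativity of signs.

\emph{Completeness.} Suppose that $\Gamma\nvdash_D\varphi$. Choose a maximal set $T$ with $\Gamma\subseteq T\subseteq F_D$ from which $\varphi$ is not derivable in degree $D$. It is closed under such derivations.

If $\psi$ is derivable from $T$ and $\alpha$, then $\psi\lor\chi$ is derivable from $T$ and $\alpha\lor\chi$, for every $\chi\in F_D$. This is shown by induction on the derivation. For modus ponens, use the sound rule $p\lor q',(p\to q)\lor q'/q\lor q'$. For (Z), use the associativity of $\lor$. Thus, if $\varphi$ is derivable both from $T,\alpha$ and from $T,\beta$, then it is derivable from $T,\alpha\lor\beta$. Since $(\alpha\to\beta)\lor(\beta\to\alpha)$ is provable, one of its disjuncts lies in $T$.

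Identify $\alpha$ and $\beta$ when $\alpha\leftrightarrow\beta\in T$. The classes $[\alpha]$ form a non-trivial totally ordered MV-algebra. By \cite{Chang}, it is the interval $[0,u]$ of a totally ordered abelian group, which we embed in its divisible hull. Bookkeeping gives $[\overline r]=ru$. Let $B_i$ be the subalgebra formed by the classes of formulae of degree at most $i$, and let $W_i$ be its $\Q$-span.

Fix $i,j$ with $i+j\le D$. For $\deg\alpha\le i$ and $\deg\beta\le j$, put $[\alpha]\cdot[\beta]:=[\alpha\odot\beta]$. If $[\beta]\le[\beta']$, then $[\alpha\odot(\beta\ominus\beta')]=0$ by (P4), so $[\alpha\odot\beta]\le[\alpha\odot\beta']$ by (P5). With (P1), this shows that the product is well defined on $B_i\times B_j$. By (P5), it satisfies $a\cdot(b'-b)=a\cdot b'-a\cdot b$ for $b\le b'$, and likewise in the first argument. A map $H$ on $B_j$ that preserves such differences extends uniquely to the group $\Z u+B_j$, by $H(tu+b)=tH(u)+H(b)$, and then to $W_j$. So the product extends to a bilinear map on $W_i\times W_j$.

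By (Z), the product of non-zero elements of $B_i$ and $B_j$ is non-zero. Every positive element of $W_i$ is a positive rational combination of non-zero elements of $B_i$, and the same holds for $W_j$. Hence products of positive elements are positive.

Define a linear map $L\colon P_D\to W_D$ by sending $1$ to $u$ and every other monomial to the class of the corresponding product of symbols. By (P1)--(P3) and bilinearity, this is well defined, and $L(fg)=L(f)\cdot L(g)$ for $f\in P_i$ and $g\in P_j$. So the sign of $L(f)$ defines a $D$-order. By induction, $[\psi]=L(\pol\psi)$ for all $\psi\in F_D$. The formulae true in this order are therefore exactly the members of $T$. They include $\Gamma$ and exclude $\varphi$.
\end{proof}

\section{Proof of Lemma~\ref{lem:precision}}\label{app:precision}

We keep the notation of Section~\ref{sec:lower} and put $N:=nd$. We first establish two auxiliary lemmas.

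Let $\alpha_i\in\Z^n$ be the exponent vector of $\pol{\In_i}$ minus that of $\pol{\Out_i}$. For $\mu\in\Z^m$, put $\partial\mu:=\sum_i\mu_i\alpha_i$, and let $\Lambda:=\partial\Z^m$. For an edge from $i$ to $j$, the $p_{ij}$-coordinate of $\partial\mu$ is $\mu_j-\mu_i$, and the $q_{ij}$-coordinate is $(r-1)(\mu_j-\mu_i)$. Hence
\[
\|\partial\mu\|_1=r\sum_{ij}|\mu_j-\mu_i|,
\]
and $\partial\mu$ determines $\mu$ up to an additive constant. The coordinates of any vector in $\Lambda$ sum to $0$. Call $\alpha\in\Lambda$ \textbf{short} if $\|\alpha\|_1<hrm/4$.

\begin{lemma}\label{lem:sigma}
There is an integer-valued function $\sigma$ on the short vectors such that $|\sigma|\le n^2$, $\sigma(\alpha_i)=1$ if $\alpha_i$ is short, and $\sigma(\alpha+\beta)=\sigma(\alpha)+\sigma(\beta)$ whenever $\alpha$, $\beta$ and $\alpha+\beta$ are short.
\end{lemma}
\begin{proof}
Let $\alpha=\partial\mu$ be short. Subtract an integer median from $\mu$, so that each of the sets $\{\mu>0\}$ and $\{\mu<0\}$ has at most $m/2$ elements. An edge that leaves one of these sets contributes at least $1$ to $\sum|\mu_j-\mu_i|$. An edge that leaves both contributes at least $2$. By expansion, $\mu$ has fewer than $m/4$ non-zero entries. Following a path from a zero entry also gives $\|\mu\|_\infty<m/4$.

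Denote this vector by $\mu(\alpha)$. It is the only preimage of $\alpha$ with fewer than $m/2$ non-zero entries, because two such preimages differ by a constant and share a zero. By uniqueness, $\mu(\alpha_i)$ is the $i$th unit vector, and $\mu(\alpha+\beta)=\mu(\alpha)+\mu(\beta)$. Let $\sigma(\alpha)$ be the sum of the entries of $\mu(\alpha)$.
\end{proof}

\begin{lemma}\label{lem:avoid}
Let $S,\Delta\ge1$. Given at most $S$ real polynomials in $l$ variables, of degree at most $\Delta$ in each variable, there is $u\in[1,2]^l$ such that $|g(u)|\ge(16S\Delta)^{-\Delta l}\|g\|_\infty$ for each of them.
\end{lemma}
\begin{proof}
View each non-zero $g$ as a polynomial in $u_2,\dots,u_l$ over $\R[u_1]$. Let $g_1\in\R[u_1]$ be a coefficient that contains a real coefficient of largest absolute value. The polynomials $g_1$ have at most $S\Delta$ complex roots in total. Choose $u_1\in[1,2]$ at distance at least $\varrho:=1/(4S\Delta)$ from all of them. Every root $\xi$ then satisfies
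\[
1+|\xi|\le3+|u_1-\xi|\le(4/\varrho)|u_1-\xi|.
\]
Factoring $g_1$ gives $|g_1(u_1)|\ge(\varrho/4)^\Delta\|g_1\|_1$. So substituting $u_1$ lowers $\|g\|_\infty$ by a factor of at most $(16S\Delta)^\Delta$. Repeat this for the other variables.
\end{proof}

\precision*
\begin{proof}
Take $K$ from Lemma~\ref{lem:rules} and put $c:=h/(96K)$. Consider a proof of degree $D<cN$ with $s$ lines, and put $R:=KD$. Since $rm\ge N/12$, we have $2R<hrm/4$. In particular $R\le N$. Also $R\ge2r$, because the last line has degree $2r$. We assume that $\log(1/\delta)>CN^2(s+N)$ for a sufficiently large $C$, and derive a contradiction. All implicit constants depend only on $k$.

\emph{Step 1: Pruning the proof.} We use the standard link between lines and subformulae (cf.\ \cite{CR}). Call a formula \emph{relevant} if it is a subformula of the last line, or if some inference in the proof obtains it by instantiating a subformula of its rule. There are at most $ks+O(N)$ relevant formulae. Define $\chi^*$ recursively. If $\chi$ is not relevant, or is a symbol that does not occur in the last line, then $\chi^*:=\overline0$. Otherwise ${}^*$ fixes $\chi$ if $\chi$ is atomic, and commutes with its main connective if it is not.

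Applying ${}^*$ turns each inference into an instance of the same rule. It fixes the last line and does not increase degrees. So we may assume that the proof has $O(s+N)$ distinct subformulae and uses only our $n$ symbols.

\emph{Step 2: The polynomials that matter.} For each branching of the proof, collect the following polynomials:
\begin{itemize}
\item $\pol\chi$ and $1-\pol\chi$, for each subformula $\chi$;
\item $g(\pol{\chi_1},\dots,\pol{\chi_l})$, for each inference and each $g$ in the set $\mathcal G$ of its rule, where $\chi_1,\dots,\chi_l$ are the formulae substituted for the symbols of the rule.
\end{itemize}
Let $\mathcal S$ be the set of all these polynomials. The members of $\mathcal G$ have degree at most $K$, so $\mathcal S\subseteq P_R$. By Step 1, $|\mathcal S|\le2^{O(s+N)}$.

\emph{Step 3: Normal forms.} Put $\lambda:=1+2^{N^2+2}\delta$. Call monomials $x^\beta,x^\gamma\in P_R$ \emph{similar} if $\beta-\gamma\in\Lambda$. In that case they have the same degree, and $\beta-\gamma$ is short. Choose one representative in each similarity class, and write $x^{\bar\beta}$ for the representative of $x^\beta$. Define a linear map $f\mapsto f^\circ$ on $P_R$ by
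\[
(x^\beta)^\circ:=\lambda^{\sigma(\beta-\bar\beta)}x^{\bar\beta}.
\]
Then $1^\circ=1$. By the additivity of $\sigma$, similar monomials satisfy
\begin{equation}\label{eq:similar}
(x^\beta)^\circ=\lambda^{\sigma(\beta-\gamma)}(x^\gamma)^\circ.
\end{equation}
Applying this to $x^{\beta+\gamma}$ and $x^{\bar\beta+\gamma}$ shows that $(fg)^\circ=(f^\circ g)^\circ$ whenever $\deg f+\deg g\le R$. Hence
\begin{equation}\label{eq:product}
(g_1\cdots g_t)^\circ=(g_1^\circ\cdots g_t^\circ)^\circ\qquad\text{whenever }\textstyle\sum_i\deg g_i\le R.
\end{equation}

\emph{Step 4: Choosing a point.} Form an integer matrix $A$ with $n$ columns as follows. For each fundamental cycle of a spanning tree, it has a row that is the signed incidence vector of the cycle on the $p$-coordinates and zero elsewhere. For each edge $ij$, it has a row with $r-1$ at $p_{ij}$, $-1$ at $q_{ij}$ and zero elsewhere. There are $n'\le n$ rows, and the entries have absolute value at most $d$. For $\alpha\in\Z^n$, we have $A\alpha=0$ exactly when $\alpha\in\Lambda$.

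For $u\in[1,2]^{n'}$, let $a(u)$ be the point whose $j$th coordinate is $2^{-N-1}u^{A_j}$, where $A_j$ is the $j$th column. All its coordinates lie in $[2^{-2N-1},1/2]$. Similar monomials have the same value at $a(u)$.

For $g\in\mathcal S$, the function $(u_1\cdots u_{n'})^{dR}g^\circ(a(u))$ is a polynomial of degree at most $2dR$ in each variable. Distinct representatives give distinct monomials in $u$. So its coefficients are those of $g^\circ$, each multiplied by a number that is at least $2^{-(N+1)R}$. Moreover, $g^\circ$ has at most $(R+1)^n$ terms, and $(u_1\cdots u_{n'})^{dR}\le2^{NR}$. Lemma~\ref{lem:avoid} therefore gives a point $a=a(u)$ such that
\begin{equation}\label{eq:robust}
|g^\circ(a)|\ge\eta\|g^\circ\|_1\quad\text{for all }g\in\mathcal S,\qquad\text{where }1\ge\eta=2^{-O(N^2(s+N))}.
\end{equation}
The number $\eta$ does not depend on $\delta$.

\emph{Step 5: A sign function.} For $f\in P_R$, let $\sg(f)$ be the sign of $f^\circ(a)$. This is a sign function, since $f\mapsto f^\circ(a)$ is linear and sends $1$ to $1$. Put $\varepsilon:=\lambda^{n^2}-1$. If $C$ is large enough, then $\varepsilon<\eta^K\le1$. Passing to the normal form multiplies the value of a monomial at $a$ by $\lambda^{\sigma}$ for some $\sigma$ with $|\sigma|\le n^2$. So $|f^\circ(a)-f(a)|\le\varepsilon\|f\|_1$ for all $f\in P_R$.

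Let $g_1,\dots,g_t\in\mathcal S$, with $t\le K$ and $\sum_i\deg g_i\le R$. By \eqref{eq:product},
\[
\Bigl|(g_1\cdots g_t)^\circ(a)-\prod_ig_i^\circ(a)\Bigr|\le\varepsilon\prod_i\|g_i^\circ\|_1.
\]
If some $g_i^\circ$ is zero, both terms on the left vanish. Otherwise, \eqref{eq:robust} shows that the right side is smaller than $|\prod_ig_i^\circ(a)|$. In both cases,
\begin{equation}\label{eq:signs}
\sg(g_1\cdots g_t)=\sg(g_1)\cdots\sg(g_t).
\end{equation}

\emph{Step 6: Every line is true.} Use the branching selected by $\sg$, and put $\val(\chi):=\pol\chi^\circ(a)$. By linearity, $\val$ obeys the usual truth conditions for constants and for $\to$. We claim that $0\le\val(\chi)\le1$ for every subformula $\chi$ of the proof. For a symbol, this holds because the coordinates of $a$ are at most $1/2$ and $\lambda^{n^2}\le2$. For a product, it follows by induction from \eqref{eq:signs} and $1-fg=(1-f)+f(1-g)$.

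Consider an inference that substitutes $\chi_1,\dots,\chi_l$ into a rule. The map
\[
F\longmapsto\sg\bigl(F(\pol{\chi_1},\dots,\pol{\chi_l})\bigr)
\]
is a sign function on the polynomials of degree at most $K$ in $y_1,\dots,y_l$. A formula of the rule is true under it exactly when its instance is true under $\sg$. It satisfies condition 1 of Lemma~\ref{lem:rules} by the claim, and condition 2 by \eqref{eq:signs}. So the inference preserves truth. It follows that $\val(\overline\delta\oplus\tau_{n,d})=1$.

\emph{Step 7: The last line is false.} By \eqref{eq:similar} and $\sigma(\alpha_i)=1$, we have $\val(\In_i)=\lambda\val(\Out_i)$. Also
\[
\val(\Out_i)\ge\lambda^{-n^2}2^{-(2N+1)d}\ge2^{-N^2-1}.
\]
Thus $\val(\In_i)-\val(\Out_i)\ge2\delta$ for every $i$. This gives $\val(\tau_{n,d})\le1-2\delta$, and hence $\val(\overline\delta\oplus\tau_{n,d})<1$, contradicting Step 6.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

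We first show that an order of moderate degree assigns a numerical exponent and a leading coefficient to each polynomial of low degree.

\begin{definition}
\textbf{Leading terms} for an $E$-order consist of a map $v\colon P_E\to\Z\cup\{\infty\}$ with finite image and a map $c\colon P_E\to\R$ such that the following hold.
\begin{enumerate}
\item[(a)] The sign of $c(f)$ is $\sg f$, and $v(f)=\infty$ exactly when $f$ is null. A non-zero rational $r$ has $v(r)=0$ and $c(r)=r$.
\item[(b)] If $f,g,fg\in P_E$, then $v(fg)=v(f)+v(g)$ and $c(fg)=c(f)c(g)$.
\item[(c)] For each $j\in\Z$, the set $\{f\mid v(f)\ge j\}$ is a subspace. The map $c^{(j)}$ on it that sends $f$ to $c(f)$ if $v(f)=j$, and to $0$ otherwise, is $\Q$-linear.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:leading}
Let $E,M\ge1$ satisfy $2^M>(ME+1)^n$, and let $D\ge6M^2E$. Then the restriction of any $D$-order to $P_E$ has leading terms.
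\end{lemma}
\begin{proof}
Write $|f|:=\sg(f)f$. For $f,g\in P_D$ with $g$ not null, define
\[
[f:g]:=\inf\{r\in\Q\mid r>0\text{ and }|f|\le r|g|\}\in[0,\infty].
\]
As in any ordered vector space, $[f:g][g:g']=[f:g']$ unless the left side is a product of $0$ and $\infty$. By multiplicativity, $[fg':gg']=[f:g]$ if $g'$ is not null and both products lie in $P_D$. Call $f$ and $g$ \emph{comparable} if $0<[f:g]<\infty$. Non-null polynomials that are pairwise not comparable are linearly independent, since the largest one dominates any linear combination in which it occurs.

\emph{Few generators.} Call a list $z_1,\dots,z_m$ of positive members of $P_E$, with $m\le M$, \emph{dissociated} if its $2^m$ subset products are pairwise not comparable. In that case $2^m\le\dim P_{mE}\le(mE+1)^n$, so $m\ne M$. Fix a longest dissociated list, and put $Y:=z_1\cdots z_m$.

Let $f\in P_E$ be non-null. Appending $|f|$ to the list produces two comparable subset products. By cancellation, exactly one of them contains $|f|$. So there is $\alpha(f)\in\{-1,0,1\}^m$ such that
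\[
\kappa(f):=[fY:Yz^{\alpha(f)}]
\]
is finite and positive.

\emph{Numerical values for the generators.} For $\alpha\in\Z^m$ with $\|\alpha\|_\infty\le3$, put $\rho(\alpha):=[z^{\alpha^+}:z^{\alpha^-}]$, where $\alpha^+$ and $\alpha^-$ are the positive and negative parts. By cancellation, $\rho(\alpha)=[z^\beta:z^\gamma]$ whenever $\beta,\gamma\in\N^m$, $\beta-\gamma=\alpha$ and both polynomials lie in $P_D$. We claim that for such vectors,
\begin{equation}\label{eq:cycle}
\text{if }\alpha_1+\dots+\alpha_t=0\text{ and all }\rho(\alpha_j)<\infty,\text{ then }\rho(\alpha_1)\cdots\rho(\alpha_t)=1.
\end{equation}
By Fact~\ref{fact:steinitz}, we may assume that all partial sums have norm at most $3m$. Then $Z_j:=Y^{3m}z^{\alpha_1+\dots+\alpha_j}$ is a polynomial of degree at most $6m^2E$. We have $[Z_j:Z_{j-1}]=\rho(\alpha_j)$ and $Z_t=Z_0$. This proves \eqref{eq:cycle}.

Let $A_0$ be the set of these vectors with $\rho(\alpha)=0$. Let $A_1$ be the set of those with $0<\rho(\alpha)<\infty$; it is closed under negation. By \eqref{eq:cycle}, no non-negative integer combination of $A_0\cup A_1$ that involves $A_0$ is zero. By Motzkin's transposition theorem, there is $w\in\Z^m$ with $w\cdot\alpha>0$ on $A_0$ and $w\cdot\alpha=0$ on $A_1$. Also by \eqref{eq:cycle}, $\log\rho$ respects every integer relation among the members of $A_1$. So it extends to a $\Q$-linear map $\Q^m\to\R$. That is, there is a vector $b$ of positive reals with $\rho(\alpha)=b^\alpha$ on $A_1$.

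\emph{The leading terms.} For non-null $f$, put
\[
v(f):=w\cdot\alpha(f),\qquad c(f):=\sg(f)\,\kappa(f)\,b^{\alpha(f)}.
\]
For null $f$, put $v(f):=\infty$ and $c(f):=0$. For non-null $f$ and $g$, we have
\[
[f:g]=[fY:gY]=\kappa(f)\,\rho(\alpha(f)-\alpha(g))/\kappa(g).
\]
Therefore
\begin{equation}\label{eq:ratio}
[f:g]=\begin{cases}0&\text{if }v(f)>v(g),\\|c(f)/c(g)|&\text{if }v(f)=v(g),\\\infty&\text{if }v(f)<v(g).\end{cases}
\end{equation}
If also $fg\in P_E$, then $[fgY^2:Y^2z^{\alpha(f)+\alpha(g)}]=\kappa(f)\kappa(g)$ and $[fgY^2:Y^2z^{\alpha(fg)}]=\kappa(fg)$. So $\alpha(fg)-\alpha(f)-\alpha(g)$ lies in $A_1$, and its $\rho$-value is $\kappa(f)\kappa(g)/\kappa(fg)$. This gives (b), the case of a null factor being clear.

In particular $v(1)=0$ and $c(1)=1$, and (a) follows from \eqref{eq:ratio}. For (c), suppose first that $j=v(g)$ for some $g$. By \eqref{eq:ratio}, the set in question is $\{f\mid[f:g]<\infty\}$, and $c^{(j)}(f)=|c(g)|\sg(f)[f:g]$. This map is linear, as in any ordered vector space. If $j$ is not a value of $v$, the set is the one for the next larger value, possibly $\infty$, and $c^{(j)}$ vanishes on it.
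\end{proof}

Next, we show that leading terms exclude product identities of every degree.

\begin{lemma}\label{lem:noidentity}
Let $E=(n+3)e$. If an $E$-order has leading terms, then there is no product identity against its restriction to $P_e$.
\end{lemma}
\begin{proof}
Suppose that there is one. Write it as $\sum_{\alpha\in\mathcal A}g^\alpha=0$, where $g_1,\dots,g_l\in P_e$ are non-negative and $\mathcal A$ is a finite multiset of exponent vectors. Some $\alpha\in\mathcal A$ involves only positive $g_j$. Put $s:=\max_\alpha\|\alpha\|_1$, which is at least $1$, and $c_j:=c(g_j)$.

For positive $g_j$, put $w_j:=v(g_j)$. For null $g_j$, choose the integer $w_j$ so large that $\omega:=\min_\alpha w\cdot\alpha$ is attained only by vectors that involve no null factor. Let $W$ be an integer with $W\ge0$ and $W\ge w_j$ for all $j$.

\emph{Step 1: A ring.} The numbers $c_j$ may be irrational, so we introduce names for them. Write $\Q(c_1,\dots,c_l)=\Q(\xi)(\eta)\subseteq\R$, where the tuple $\xi$ is algebraically independent and $\eta$ is algebraic over $\Q(\xi)$. Take indeterminates $T$ corresponding to $\xi$, and put $F:=\Q(T)$. Choose $\gamma_j\in F[y]$ with $\gamma_j(\xi,\eta)=c_j$, taking $\gamma_j=0$ if $c_j=0$. We work in
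\[
\mathcal R:=F[y,t,x_0,\dots,x_n].
\]
This is a polynomial ring in $n+3$ variables over $F$. We grade it by the degree in $x_0,\dots,x_n$, and denote the graded pieces by $\mathcal R_i$.

\emph{Step 2: A valuation in low degree.} Let $G\in\mathcal R_i$, with $i\le E$, have coefficients in $\Q[T]$. Write $G=\sum_\pi\pi G_\pi$, where $\pi$ ranges over the monomials in $T,y,t$. By setting $x_0=1$, regard each $G_\pi$ as a member of $P_E$. Define
\[
\wt(G):=\min_\pi\bigl(\deg_t\pi+v(G_\pi)\bigr),
\]
and for integers $j\le\wt(G)$ define
\[
\ini_j(G):=\sum_\pi c^{(j-\deg_t\pi)}(G_\pi)\,\pi\in\R[T,y,t].
\]
This polynomial is non-zero exactly when $j=\wt(G)$. By (c), the elements of weight at least $j$ are closed under addition, and $\ini_j$ is additive on them. By (b) and (c), if $\wt G\ge j$, $\wt G'\ge j'$ and the two degrees sum to at most $E$, then $\wt(GG')\ge j+j'$ and
\[
\ini_{j+j'}(GG')=\ini_j(G)\ini_{j'}(G').
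\]

If $j=\wt(G)$ is finite, let $\nu(G):=(j,j^*)$, where $j^*$ is the order of vanishing of $\ini_j(G)$ at the real point $(T,y,t)=(\xi,\eta,1)$. Otherwise let $\nu(G):=\infty$. Order the pairs lexicographically. Since $\R[T,y,t]$ is a domain, and the order of vanishing is a valuation on it,
\begin{equation}\label{eq:valuation}
\nu(G+G')\ge\min\{\nu(G),\nu(G')\},\qquad\nu(GG')=\nu(G)+\nu(G').
\end{equation}
The first relation holds for equal degrees, and the second for degrees with sum at most $E$.

Non-zero elements of $\Q[T]$ have value $(0,0)$, because $\xi$ is algebraically independent. So $\nu$ extends to all of $\mathcal R_i$ by clearing denominators, and \eqref{eq:valuation} remains true. As $v$ is bounded below, the values of $\nu$ form a well-ordered set.

\emph{Step 3: An integral element.} Let $G_j\in\mathcal R_e$ be the homogenisation of $g_j$ to degree $e$. Put
\[
a_0:=t^Wx_0^e,\qquad H_j:=t^{W-w_j}G_j-\gamma_ja_0,\qquad\mathfrak b:=(H_1,\dots,H_l).
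\]
Then $\nu(a_0)=(W,0)$. We have $\wt(H_j)\ge W$, and up to a denominator from $\Q[T]$,
\[
\ini_W(H_j)=c_jt^{W-w_j}-\gamma_jt^W.
\]
This vanishes at $(\xi,\eta,1)$. Hence $\nu(H_j)>(W,0)$ for every $j$.

Homogenise the product identity to degree $se$, and multiply it by $t^{Ws-\omega}$. The result is
\[
\sum_{\alpha\in\mathcal A}t^{w\cdot\alpha-\omega}\,a_0^{s-\|\alpha\|_1}\prod_j(\gamma_ja_0+H_j)^{\alpha_j}=0.
\]
Expanding gives $\rho a_0^s+b_1a_0^{s-1}+\dots+b_s=0$, with $b_i\in\mathfrak b^i$ and
\[
\rho=\sum_{\alpha\in\mathcal A}t^{w\cdot\alpha-\omega}\gamma^\alpha\in F[y,t].
\]
At $(T,y,t)=(\xi,\eta,0)$, the value of $\rho$ is $\sum_{w\cdot\alpha=\omega}\prod_jc_j^{\alpha_j}$. This is a non-empty sum of positive numbers. So $\wt(\rho)=0$, and $\ini_0(\rho)=\rho|_{t=0}$ does not vanish at $(\xi,\eta)$. Thus $\nu(\rho)=(0,0)$.

Put $a:=\rho a_0\in\mathcal R_e$, so that $\nu(a)=(W,0)$. Multiplying the expanded equation by $\rho^{s-1}$ shows that $a$ is integral over $\mathfrak b$. As $a\ne0$, the ideal $\mathfrak b$ is non-zero.

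\emph{Step 4: The contradiction.} Fact~\ref{fact:skoda}, with $\ell=n+3$, gives an ideal $\mathfrak m$ with $a^{n+2}\in\mathfrak m$ and $a\mathfrak m\subseteq\mathfrak b\mathfrak m$. Scaling $x_0,\dots,x_n$ by a non-zero rational preserves $\mathfrak b$, and hence $\mathfrak m$. So $\mathfrak m$ is homogeneous.

Choose $G\in\mathfrak m\cap\mathcal R_{(n+2)e}$ with $\nu(G)$ least. This value is finite, because $a^{n+2}$ is a candidate. By homogeneity, $aG=\sum_jH_jG_j'$ with $G_j'\in\mathfrak m\cap\mathcal R_{(n+2)e}$. All these products lie in $\mathcal R_E$. By \eqref{eq:valuation},
\[
(W,0)+\nu(G)=\nu(aG)\ge\min_j\bigl(\nu(H_j)+\nu(G_j')\bigr)>(W,0)+\nu(G),
\]
which is absurd.
\end{proof}

We can now prove the theorem.

\upperbound*
\begin{proof}
Let $E=(n+3)e$, and let $M$ be the least positive integer with $2^M>(ME+1)^n$. Then $M=O(n\log(2ne))$, so $D:=6M^2E$ is $O(en^3\log^2(2ne))$.

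Suppose that $\Gamma\nvdash_D\varphi$. By Proposition~\ref{prop:complete}, some $D$-order makes $\Gamma$ true and $\varphi$ false. Its restriction to $P_e$ does the same. By the assumption on the width, there is a product identity against that restriction. By Lemma~\ref{lem:leading}, the restriction to $P_E$ has leading terms. This contradicts Lemma~\ref{lem:noidentity}.
\end{proof}

\end{document}
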